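# GTAdam Beyond Small Step-Sizes: Tight Dynamic Regret for Distributed Online Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study GTAdam, the distributed online method of Carnevale, Farina, Notarnicola and Notarstefano, in which each agent applies an Adam-type update to a tracked gradient. Its known regret guarantee requires strongly convex local costs, a saturated second momentum and an unspecified small step-size. We prove an explicit bound for smooth, possibly nonconvex local costs whose sum satisfies the Polyak–Łojasiewicz inequality. Under the usual condition on the momentum parameters the saturation may be removed, and the bound then holds for every step-size. The term due to the drift of the global cost is tight up to absolute constants. Without saturation it grows as the cube of the gradient variation. We also locate, up to factors depending only on the momentum parameters, the two step-size thresholds that separate bounded, linear and exponential growth of the worst-case cumulative error.

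## I. Introduction

We consider $N$ agents that cooperate on the online problem

$$\min_{x\in\mathbb R^n}\ f^t(x)\triangleq\sum_{i=1}^N f_i^t(x),\qquad t\ge0,$$

where only agent $i$ has access to $f_i^t$. At time $t$ the agents exchange data over a graph with weight matrix $\mathcal W^t$. Let $x_i^t$ be the estimate of agent $i$, and let $\bar x^t$ be the average estimate. We measure performance by the *dynamic regret* and the cumulative consensus error,

$$R_T\triangleq\sum_{t=1}^T\big(f^t(\bar x^t)-\min f^t\big),\qquad C_T\triangleq\sum_{t=1}^T\sum_{i=1}^N\|x_i^t-\bar x^t\|^2 .$$

Carnevale et al. [1] introduced GTAdam for this problem. Their main theorem bounds $R_T$ through the variation of the minimizers and of the local gradients. It assumes that every $f_i^t$ is strongly convex and that the second momentum is saturated at a finite level $G$. The admissible step-size $\alpha$ and the constants are not quantified. The proof needs at least $\alpha<\sqrt\epsilon/L$, where $\epsilon$ is Adam's regularizer and $L$ is the smoothness constant, whereas the experiments in [1] use $\alpha\ge10\sqrt\epsilon$.

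### Related work

Three groups of results are relevant: online gradient tracking, Adam with drifting costs, and Adam with a fixed cost.

Gradient tracking [2] was applied to strongly convex online problems in [3]. In [4], a large family of linear tracking schemes is shown to have regret controlled by the squared path length and the variation of the gradients at the minimizers. That measure of variation is less restrictive than the one used in [1] and here, but the family excludes GTAdam. In [5], a stochastic tracking scheme is studied over time-varying directed graphs.

Centralized stochastic Adam with drifting costs is analyzed in [6], [7], in both cases with projection onto a compact set. The tracking bound of [6] assumes that the *preconditioned* gradient is strongly monotone, and its step-size must vanish with $\epsilon$. That of [7] assumes bounded gradients and an excitation condition.

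For a fixed cost, a Lyapunov function made of the cost and a weighted momentum energy is used in [8], under a bound on the effective step-size. Linear convergence under the Polyak–Łojasiewicz (PL) inequality [9] is proved in [10] for small step-sizes. A priori bounds on quadratic problems are given in [11], and cycles of period two are exhibited in [12]. We know of no earlier lower bound on the regret of GTAdam, and of no upper bound that allows $G=\infty$ or stays finite as $\epsilon\to0$ with $\alpha$ fixed.

### Contribution

We analyze GTAdam with its updates unchanged. Let $\mu$ be the PL constant of $f^t/N$ and $1-\sigma$ the spectral gap of the network. Let $\Xi_T$ and $V_T\ge\Xi_T$ be the cumulative squared variations of the global and of the local gradients. Fix momentum parameters with $\beta_1^2<\beta_2$. We give an explicit $h_\star\asymp(1-\sigma)^2/L$ such that, whenever $\alpha\le h_\star\sqrt{G+\epsilon}$,

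$$\frac{R_T+LC_T}{N}\lesssim\text{initial terms}+\frac{\tau(T,\Xi_T)^2\,\Xi_T}{\mu}+\frac{nV_T}{\mu(1-\sigma)^2}+\iota\,\frac{n^2L^2\alpha^2T}{\mu(1-\sigma)^4}. \tag{1}$$

Here $\iota=0$ if $\alpha\le h_\star\sqrt\epsilon$ and $\iota=1$ otherwise, and

$$\tau(T,\Xi)\triangleq\min\Big\{T,\ \frac{\sqrt{G+\epsilon}}{\alpha\mu},\ \frac{\sqrt\epsilon}{\alpha\mu}+\frac{\Xi}{\alpha^2\mu^2}\Big\}. \tag{2}$$

The bound needs no convexity and has no path-length term. The value $G=\infty$ is allowed, and then $\alpha$ is arbitrary.

We also prove three lower bounds for GTAdam. They show that the $\Xi_T$ term is tight, that the coefficient of $V_T$ cannot be reduced, and that both step-size thresholds have the right order.

### Organization and Notation

Section II recalls the algorithm. Section III states the upper bounds, and Section IV proves the main one. Section V contains the lower bounds. The remaining proofs are in the Appendix.

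Bold symbols stack local vectors, $\mathbf z=\mathrm{col}(z_1,\dots,z_N)$, and $\bar z$ is their average. We set $\mathbf 1\triangleq1_N\otimes I_n$ and $\langle\mathbf y,\mathbf z\rangle_N\triangleq\frac1N\sum_iy_i^\top z_i$, with associated norm $\|\cdot\|_N$. Squares, roots, ratios and minima of vectors are entrywise. The letter $c$ denotes positive absolute constants.

## II. Underlying algorithm

Let $\alpha,\epsilon>0$, $\beta_1,\beta_2\in(0,1)$ and $G\in(0,\infty]$. Put $W^t\triangleq\mathcal W^t\otimes I_n$ and $g_i^t\triangleq\nabla f_i^t(x_i^t)$. GTAdam [1] feeds a gradient tracker $\mathbf s^t$ into the Adam recursion [13]. It starts from any $\mathbf x^0$, with $\mathbf s^0=\mathbf g^0$ and $\mathbf m^0=\mathbf v^0=\mathbf u^0=0$, and iterates

$$\begin{aligned}
\mathbf m^{t+1}&=\beta_1\mathbf m^t+(1-\beta_1)\mathbf s^t,\\
\mathbf v^{t+1}&=\min\{\beta_2\mathbf v^t+(1-\beta_2)(\mathbf s^t)^2,\ G\},\\
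\mathbf u^{t+1}&=\alpha\,\mathbf m^{t+1}/\sqrt{\mathbf v^{t+1}+\epsilon},\\
\mathbf x^{t+1}&=W^t\mathbf x^t-\mathbf u^{t+1},\\
\mathbf s^{t+1}&=W^t\mathbf s^t+\mathbf g^{t+1}-\mathbf g^t .
\end{aligned}$$

A persistent gradient of size $r$ produces the effective step-size

$$h(r)\triangleq\frac{\alpha}{\sqrt{\epsilon+\min\{r^2,G\}}},\qquad \underline h\triangleq\frac{\alpha}{\sqrt{G+\epsilon}}\le h(r)\le\bar h\triangleq\frac{\alpha}{\sqrt\epsilon}.$$

The function $h$ is nonincreasing, while $rh(r)$ and $\psi(r)\triangleq r^2h(r)$ are increasing.

## III. Dynamic regret of gradient tracking with adaptive momentum

Write $F^t\triangleq f^t/N$. The following assumptions are made for all $t\ge0$.

**Assumption 1 (Smoothness).** Each $\nabla f_i^t$ is $L$-Lipschitz.

**Assumption 2 (PL inequality).** $F^t$ attains its minimum $F_\star^t$, and $\|\nabla F^t(x)\|^2\ge2\mu(F^t(x)-F^t_\star)$ for all $x$, where $0<\mu\le L$.

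**Assumption 3 (Mixing).** $\mathcal W^t$ is doubly stochastic and $\|\mathcal W^t-\frac1N1_N1_N^\top\|\le\sigma<1$.

Assumption 2 holds when the local costs are $\mu$-strongly convex. Assumption 3 is the property of the fixed graph that is used in the proofs of [1].

We define the global and local variations, both assumed finite, by

$$\xi_t\triangleq\sup_x\|\nabla F^{t+1}(x)-\nabla F^t(x)\|,\qquad \eta_t^2\triangleq\frac1N\sum_{i=1}^N\sup_x\|\nabla f_i^{t+1}(x)-\nabla f_i^t(x)\|^2 .$$

Thus $\xi_t\le\eta_t$. We set $\Xi_T\triangleq\sum_{t=0}^{T-1}\xi_t^2$ and $V_T\triangleq\sum_{t=0}^{T-1}\eta_t^2$.

Let $p^t\triangleq\nabla F^t(\bar x^t)$ and $P_t\triangleq\|p^t\|$. The errors of interest are

$$\Delta_t\triangleq F^t(\bar x^t)-F^t_\star,\qquad X_t\triangleq\|\mathbf x^t-\mathbf 1\bar x^t\|_N,\qquad \mathcal E_t\triangleq\Delta_t+LX_t^2,$$

so that $R_T+LC_T=N\sum_{t=1}^T\mathcal E_t$. The internal estimation errors are collected in

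$$Y_t\triangleq\|\mathbf s^t-\mathbf 1\bar s^t\|_N+\frac{4L}{1-\sigma}X_t,\qquad e_t\triangleq\max\big\{2Y_t,\ \|\mathbf m^t-\mathbf 1p^t\|_N,\ \|\sqrt{\mathbf v^t}\|_N-P_t\big\}.$$

In particular $e_0=\max\{2Y_0,P_0\}$. For a number $q\in[0,1)$ specified below, let

$$\omega\triangleq\tfrac13\min\{1-\sigma,\,1-\beta_1,\,1-\beta_2,\,1-q\},\qquad \Lambda\triangleq\frac{10L}{(1-\sigma)\omega},$$

$$h_\star\triangleq\frac{1-q}{16\Lambda},\qquad B^2\triangleq\frac{2n}{(1-\beta_2)(1-q)}.$$

As before, $\iota=0$ if $\alpha\le h_\star\sqrt\epsilon$ and $\iota=1$ otherwise.

**Theorem 1.** *Let Assumptions 1–3 hold, and consider either of the following cases.*

*(i) $q=\beta_1^2/\beta_2<1$, $G\in(0,\infty]$ and $\alpha\le h_\star\sqrt{G+\epsilon}$. Set $K=40B$.*

*(ii) $\beta_1,\beta_2$ are arbitrary, $q=0$, $G<\infty$ and $\alpha\le h_\star\sqrt\epsilon$. Set $K=20(1+G/\epsilon)^{1/4}$.*

*Then, for every $T\ge1$,*

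$$\frac{R_T+LC_T}{N}\le c\left[\tau_0\Delta_0+\frac{\tau(T,\Xi_T)^2\,\Xi_T}{\mu}+\frac{K^2}{\mu}\Big(\frac{e_0^2}{\omega}+\frac{V_T}{\omega^2}+\iota\Lambda^2B^2\alpha^2T\Big)\right], \tag{3}$$

*where $\tau$ is given by (2) and $\tau_0\triangleq\min\{T,\,1/(\mu h(\sqrt{2\mu\Delta_0}))\}$.*

*If in addition $\xi_t\le\xi$ and $\eta_t\le\eta$ for all $t$, then*

$$\limsup_{t\to\infty}\mathcal E_t\le\frac c\mu\left[\frac{\Gamma\xi^2}{\alpha^2\mu^2}+K^2\Big(\frac{\eta^2}{\omega^2}+\iota\Lambda^2B^2\alpha^2\Big)\right], \tag{4}$$

*where $\Gamma=\epsilon$ if $\xi\le\alpha\mu/64$ and $\Gamma=G+\epsilon$ otherwise.*

Case (i) covers the default values $\beta_1=0.9$ and $\beta_2=0.999$, and it gives (1). Case (ii) contains the setting of [1, Theorem 1]. There, (3) yields $R_T=O(e_0^2+V_T)$, which implies the regret bound of [1] for a suitable value of its unspecified constant. Note that $h_\star$ does not depend on $\mu$, $G$, $N$ or $n$. Also, a small step-size amplifies only the global variation $\Xi_T$, and not $V_T$.

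Our proof follows function values, whereas that of [1] follows the distance to the minimizer. This also repairs a step of the original argument. Lemma 8 of [1] states that $x\mapsto x-\alpha D\nabla f(x)$ contracts that distance for a positive diagonal $D$. However, take $f(x)=x_1^2+x_1x_2+x_2^2$, $D=\mathrm{diag}(1,16)$ and $x=(3,-1)$. Then $x^\top D\nabla f(x)=-1$, so the distance increases for every $\alpha>0$. No result of [1] is used below.

### Worst-case regret

Fix the network and the parameters of the algorithm. Let $\mathcal R(T,V)$ be the supremum of $R_T$ over all problems that satisfy Assumptions 1 and 2 with $e_0=0$ and $V_T\le V$.

**Corollary 1.** *In case (i), with $\alpha\le h_\star\sqrt\epsilon$, all $T\ge1$ and $V>0$ satisfy*

$$\mathcal R(T,V)\asymp\frac N\mu\,\tau(T,V)^2\,V .$$

*The constants depend only on $n,\sigma,\beta_1,\beta_2$. They are absolute when $\tau(T,V)\ge\max\{K/\omega,\,100(1-\beta_2)^{-2}\}$. The same holds if all local costs are required to be $\mu$-strongly convex.*

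See Appendix F for the proof. For $G=\infty$ and large $T$, the corollary reads

$$\mathcal R(T,V)\asymp N\Big(\frac{\epsilon V}{\alpha^2\mu^3}+\frac{V^3}{\alpha^4\mu^5}\Big).$$

So saturation is not needed for stability, but no horizon-free bound linear in $V$ holds without it.

### Agent Regret

Let $R_{T,i}\triangleq\sum_{t=1}^T(f^t(x_i^t)-\min f^t)$.

**Corollary 2.** *Under the hypotheses of Theorem 1, let $\mathcal B_T$ be the right-hand side of (3). Then $\frac1N\sum_iR_{T,i}\le2N\mathcal B_T$, and $R_{T,i}\le2N^2\mathcal B_T$ for every $i$.*

See Appendix G for the proof.

### Static set-up

**Corollary 3.** *Under the hypotheses of Theorem 1, suppose that $\iota=0$ and that the local costs do not depend on $t$. Then, with $r_0\triangleq2Ke_0$,*

$$\mathcal E_t\le\frac{r_0^2}{\mu}\exp\Big(\frac{16r_0-\alpha\mu t}{8\sqrt\epsilon}\Big).$$

The linear rate does not depend on $G$. See Appendix H for the proof.

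## IV. Analysis

The hypotheses of Theorem 1 are in force throughout this section. We first reduce the dynamics to one nonlinear scalar recursion, and then sum that recursion with a state-dependent weight.

### A. Preparatory Lemmas

Let $U_t\triangleq\|\mathbf u^t\|_N$ and $D_t\triangleq\langle\mathbf m^t,\mathbf u^t\rangle_N\ge0$. Starting from $Q_0=D'_0=D''_0=0$ and $\nu_0=e_0$, define

$$\begin{aligned}
Q_{t+1}&=(1-\omega)Q_t+\omega U_{t+1}^2,& \nu_{t+1}&=(1-\omega)\nu_t+2\eta_t,\\
D'_{t+1}&=qD'_t+(1-q)D_{t+1},& D''_{t+1}&=(1-\omega)D''_t+\omega D'_{t+1}.
\end{aligned}$$

Recent movement and recent descent are measured, respectively, by

$$\mathcal Q_t\triangleq U_{t+1}^2+Q_t,\qquad\mathcal D_t\triangleq D_{t+1}+D'_{t+1}+D''_t .$$

**Lemma 1 (Estimation error).** *For all $t\ge0$,*

$$\|\mathbf m^{t+1}-\mathbf 1p^t\|_N\le e_t,\qquad\|\sqrt{\mathbf v^{t+1}}\|_N\le P_t+e_t,\qquad e_t\le\nu_t+\Lambda\sqrt{Q_t}.$$

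See Appendix A.

**Lemma 2 (Descent magnitude).** *If $P_t\ge e_t$, then $D_{t+1}\ge h(P_t+e_t)(P_t-e_t)^2$.*

See Appendix B.

**Lemma 3 (Step magnitude).** *For all $t\ge0$,*

$$\mathcal Q_t\le\frac{\bar h}{1-q}\mathcal D_t\qquad\text{and, in case (i),}\qquad\mathcal Q_t\le\frac{\underline h}{1-q}\mathcal D_t+B^2\alpha^2 .$$

*Both bounds also hold with $(Q_t,D''_t)$ in place of $(\mathcal Q_t,\mathcal D_t)$.*

See Appendix C. The second bound involves the *smallest* effective step-size. This is what removes the restriction $\alpha\lesssim\sqrt\epsilon$.

**Lemma 4 (Cost variation).** *For all $x$ and all $t\ge0$,*

$$\sqrt{2\mu(F^{t+1}(x)-F_\star^{t+1})}\le\sqrt{2\mu(F^t(x)-F^t_\star)}+\xi_t .$$

See Appendix D.

As in [8], we add a momentum energy to the cost. Ours is $A_t\triangleq\frac{2q}{1-q}D'_t+\frac1\omega D''_t$. Define

$$\rho_t^2\triangleq2\mu\big(\Delta_t+\tfrac13A_t\big),\qquad\hat\rho_t^2\triangleq2\mu\big(F^t(\bar x^{t+1})-F^t_\star+\tfrac13A_{t+1}\big),\qquad d_t\triangleq K(\nu_t+\iota\Lambda B\alpha).$$

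**Lemma 5 (Scalar recursion).** *For all $t\ge0$ we have $\mu h(d_t)\le\omega$ and*

$$\mu\mathcal E_t\le\max\{\rho_t,d_t\}^2,\qquad\rho_{t+1}\le\hat\rho_t+\xi_t, \tag{5}$$

$$\hat\rho_t^2\le\begin{cases}\rho_t^2-\frac\mu8\psi(\rho_t)&\text{if }\rho_t\ge d_t,\\[2pt] \rho_t^2+\frac\mu8\psi(d_t)&\text{if }\rho_t<d_t.\end{cases} \tag{6}$$

See Appendix E.

### B. Proof of Theorem 1

The contraction in (6) weakens as $\rho_t$ grows. We compensate by rescaling the Lyapunov function, in the spirit of [14]. Let

$$\vartheta(r)\triangleq\min\Big\{2T,\ \max\Big\{1,\frac{8}{\mu h(r)}\Big\}\Big\},\qquad H(r)\triangleq r^2\vartheta(r).$$

The function $\vartheta$ is nondecreasing and $\vartheta(r)/r$ is nonincreasing. Hence $y^3H(r')\le H(yr')\le y^2H(r')$ for $y\in[0,1]$. Since $1-y^3\le\frac32(1-y^2)$, it follows that

$$\vartheta(r')(r'^2-r^2)\le H(r')-H(r)\le\tfrac32\vartheta(r')(r'^2-r^2),\qquad0\le r\le r'. \tag{7}$$

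We claim that

$$H(\hat\rho_t)\le\Big(1+\frac1{2T}\Big)H(\rho_t)-\rho_t^2+4d_t^2 . \tag{8}$$

Suppose first that $\rho_t\ge d_t$. By (6) and (7), $H(\rho_t)-H(\hat\rho_t)\ge\vartheta(\rho_t)\frac\mu8h(\rho_t)\rho_t^2\ge0$. If $\vartheta(\rho_t)<2T$, the middle quantity is at least $\rho_t^2$. If $\vartheta(\rho_t)=2T$, then $\rho_t^2=H(\rho_t)/(2T)$. Either way (8) holds.

Suppose now that $\rho_t<d_t$. Since $\mu h(d_t)\le1$, we have $\vartheta(d_t)\le8/(\mu h(d_t))$, and (6) gives $\hat\rho_t^2\le\rho_t^2+d_t^2/\vartheta(d_t)\le2d_t^2$. Thus $\vartheta(\hat\rho_t)\le\sqrt2\,\vartheta(d_t)$, and (7) gives $H(\hat\rho_t)\le H(\rho_t)+3d_t^2$. As $\rho_t^2\le d_t^2$, (8) holds again.

By (5) and (7) we also have

$$H(\rho_{t+1})\le H(\hat\rho_t)+3\vartheta(\rho_{t+1})\rho_{t+1}\xi_t . \tag{9}$$

Let $\rho_*\triangleq\max_{1\le t\le T}\rho_t$ and $\vartheta_*\triangleq\vartheta(\rho_*)$, and set

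$$J\triangleq\max\Big\{H(\rho_*),\ \sum_{t=1}^T\rho_t^2\Big\},\qquad J_0\triangleq3H(\rho_0)+8\sum_{t=0}^{T}d_t^2 .$$

Summing (8) and (9) and applying the Cauchy–Schwarz inequality, we get for $1\le t\le T$

$$H(\rho_t)+\sum_{k=0}^{t-1}\rho_k^2\le\frac{J_0}2+\frac J2+3\vartheta_*\sqrt{J\,\Xi_T}.$$

Because $H(\rho_T)\ge\rho_T^2$, the left-hand side is at least $J$ for some $t$. Hence $J\le J_0+6\vartheta_*\sqrt{J\Xi_T}$, and so

$$J\le2J_0\qquad\text{or}\qquad J\le144\,\vartheta_*^2\,\Xi_T .$$

In the second alternative, $H(\rho_*)\le J$ gives $\rho_*^2\le144\vartheta_*\Xi_T$. If $\vartheta_*>1$, then $\vartheta_*\le8/(\mu h(\rho_*))$, and therefore

$$\vartheta_*\le2T,\qquad\vartheta_*\le\frac{8\sqrt{G+\epsilon}}{\alpha\mu},\qquad\vartheta_*^2\le\frac{64(\epsilon+144\vartheta_*\Xi_T)}{\alpha^2\mu^2}.$$

The last inequality implies $\vartheta_*\le8\sqrt\epsilon/(\alpha\mu)+9216\,\Xi_T/(\alpha\mu)^2$. So $\vartheta_*\le1+c\,\tau(T,\Xi_T)$, and in both alternatives

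$$J\le2J_0+c\big(1+\tau(T,\Xi_T)^2\big)\Xi_T .$$

It remains to bound $J_0$. Since $\rho_0^2=2\mu\Delta_0\le e_0^2$, we have $H(\rho_0)\le e_0^2+16\mu\tau_0\Delta_0$. By convexity, $\nu_{t+1}^2\le(1-\omega)\nu_t^2+4\eta_t^2/\omega$, and hence

$$\sum_{t=0}^Td_t^2\le2K^2\Big(\frac{e_0^2}\omega+\frac{4V_T}{\omega^2}+2\iota\Lambda^2B^2\alpha^2T\Big).$$

By (5), $\mu\sum_{t=1}^T\mathcal E_t\le J+\sum_{t=1}^Td_t^2$. Together with $\Xi_T\le V_T$, these estimates prove (3).

For (4), we may assume $\Gamma<\infty$. Take any

$$r>\max\Big\{K\Big(\frac{2\eta}\omega+\iota\Lambda B\alpha\Big),\ \frac{64\sqrt\Gamma\,\xi}{\alpha\mu}\Big\}.$$

Then $\mu rh(r)\ge32\xi$. When $\Gamma=G+\epsilon$, this follows from $h\ge\underline h$. When $\xi\le\alpha\mu/64$, it already holds at the point $64\sqrt\epsilon\,\xi/(\alpha\mu)\le\sqrt\epsilon$, where $h\ge\bar h/\sqrt2$, and $rh(r)$ is increasing.

For all large $t$ we have $d_t<r$. In particular $\mu h(r)\le1$ and $\xi\le r/32$. For such $t$, Lemma 5 gives $\rho_{t+1}\le\rho_t-\mu rh(r)/32$ if $\rho_t\ge r$, and $\rho_{t+1}\le2r$ if $\rho_t<r$. Thus eventually $\rho_t\le2r$, and (5) gives (4). ∎

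## V. Worst-case examples

We present three scenarios: a moving target, a fixed global cost with changing local costs, and a step-size beyond the thresholds. In each, the cost at time $t$ is chosen after computing $\mathbf x^t$. Since GTAdam is deterministic, this defines an ordinary sequence of costs that can be fixed in advance.

### A. A moving target

**Proposition 1.** *Fix any network, any parameters of GTAdam, $T\ge1$ and $\Xi>0$, and let $\tau=\tau(T,\Xi)$. There are costs $f_i^t(x)=\frac\mu2\|x-\theta^t\|^2$ with $e_0=0$ and $V_T=\Xi_T\le\Xi$ such that*

$$R_T\ge c'N(1+\tau)^2\,\Xi/\mu .$$

*The constant $c'>0$ is absolute if $\tau\ge100(1-\beta_2)^{-2}$, and depends only on $\beta_2$ otherwise.*

*Proof.* Let $x_i^0=\theta^0=0$, and move the target along one coordinate. All agents then share the same scalar states, and $s^t=g^t=\mu(x^t-\theta^t)$.

Taking $\theta^t=\sqrt\Xi/\mu$ for $t\ge1$ gives $x^1=0$ and $R_T\ge N\Xi/(2\mu)$. This settles the case $\tau<100(1-\beta_2)^{-2}$.

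Otherwise let $k=\lceil\tau/100\rceil\le T$ and $\lambda=\sqrt{\Xi/(30k)}$. Choose $\theta^t$ so that $g^t=\lambda t$ for $t\le k$, and freeze it afterwards. For $t<k$ we have $\xi_t=\lambda+\mu u^{t+1}$ and $0\le m^{t+1}\le\lambda t$. Since $g^t$ is increasing, induction gives $v^{t+1}=\min\{G,\tilde v^{t+1}\}$, where

$$\tilde v^{t+1}=(1-\beta_2)\sum_{j=0}^t\beta_2^{t-j}\lambda^2j^2\ge\tfrac14\lambda^2t^2\big(1-\beta_2^{t/2}\big).$$

So $u^1=0$, and for $1\le t<k$,

$$(\mu u^{t+1})^2\le\frac{(\alpha\mu\lambda t)^2}{G+\epsilon}+\frac{(\alpha\mu\lambda t)^2}{\tilde v^{t+1}+\epsilon}.$$

The first term is at most $\lambda^2$ by (2). So is the second if $\tau\le2\sqrt\epsilon/(\alpha\mu)$. If not, (2) gives $\alpha^2\mu^2\le2\Xi/\tau$. Using $1/(1-e^{-y})\le1+1/y$, the second terms then sum to at most

$$\frac{8\Xi}\tau\sum_{1\le t\le\tau/100}\Big(1+\frac2{(1-\beta_2)t}\Big)\le\frac{8\Xi}\tau\Big(\frac\tau{100}+\frac{4\sqrt{\tau/100}}{1-\beta_2}\Big)\le0.4\,\Xi .$$

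In all cases $\Xi_T\le6k\lambda^2+0.8\,\Xi=\Xi$. Finally,

$$R_T\ge N\sum_{t=1}^k\frac{\lambda^2t^2}{2\mu}\ge\frac{Nk^2\Xi}{180\mu}.\qquad∎$$

### B. A fixed global cost with changing local costs

This example uses the known fact that averaging normalized directions follows a median of the local gradients rather than their mean [15].

**Proposition 2.** *Let $G=\infty$, $\beta_1^2<\beta_2$, $n\ge2$, $N=3$ and $\mathcal W^t=\sigma I+\frac{1-\sigma}N1_N1_N^\top$. For all $\alpha,\epsilon>0$ there is a problem satisfying Assumptions 1 and 2 such that $\xi_t\equiv0$, $R_T\to\infty$, and*

$$\frac{R_T}N\ge\frac{(n-1)V_T}{578\,\mu(1-\sigma)^2}\qquad\text{for all }T\ge1.$$

*Proof.* Let $a$ be the unit vector along $(1,\delta,\dots,\delta)$, with $\delta=6/(n-1)$. Take

$$f_i^t(x)=\tfrac\mu2(a^\top x)^2+(\ell_i^t)^\top x,\qquad\sum_i\ell_i^t=0 .$$

The global cost is constant in time and satisfies the PL inequality with equality. While $a^\top\bar x^t>0$, we have $\bar s^t=p^t=P_ta$ with $P_t=\mu a^\top\bar x^t$. Start all agents at $P_0a/\mu$, with $P_0$ large.

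Put $a^{(i)}=(a_1,\kappa_ia_2,\dots,\kappa_ia_n)$ with $(\kappa_1,\kappa_2,\kappa_3)=(5,-1,-1)$. These vectors average to $a$, so the $\ell_i^t$ can be chosen recursively to make $s_i^t=P_ta^{(i)}$.

We show by induction that $P_t$ is nondecreasing. Let $\hat m=(1-\beta_1)\sum_{j\le t}\beta_1^{t-j}P_j$ and $\hat v=(1-\beta_2)\sum_{j\le t}\beta_2^{t-j}P_j^2$, and set $y=\alpha\hat m/\sqrt{\hat v}$. Entry $k$ of $u_i^{t+1}$ equals

$$\alpha a^{(i)}_k\hat m\big/\big(\epsilon+(a_k^{(i)})^2\hat v\big)^{1/2}.$$

Since $\hat v\ge(1-\beta_2)P_0^2$, its modulus lies in $[\frac34y,y]$ for large $P_0$. Hence $\bar u_1^{t+1}\le y$ and $\bar u_k^{t+1}\le-y/6$ for $k\ge2$. Therefore $a^\top\bar u^{t+1}\le0$ and $P_{t+1}\ge P_t$.

Let $b_i=a^{(i)}-a$, so that $\|\mathbf b\|_N^2=8(n-1)a_2^2\le288/(n-1)$. The zero-mean part of the tracker update reads

$$\ell_i^{t+1}-\ell_i^t=(P_{t+1}-\sigma P_t)b_i-\mu aa^\top\big[(x_i^{t+1}-\bar x^{t+1})-(x_i^t-\bar x^t)\big].$$

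Lemma 3 with $\underline h=0$ gives $U_t\le B\alpha$. Thus $P_{t+1}-P_t\le\mu B\alpha$ and $X_t\le B\alpha/(1-\sigma)$, whatever $P_0$ is. For large $P_0$ we obtain $\eta_t^2\le289(1-\sigma)^2P_{t+1}^2/(n-1)$. The claims follow from $R_T=N\sum_{t=1}^TP_t^2/(2\mu)$. ∎

Taking $\alpha\le h_\star\sqrt\epsilon$ shows that the coefficient of $V_T$ in (1) has the right order in $n$, $\sigma$ and $\mu$.

### C. Step-sizes beyond the thresholds

The next construction extends the period-two cycles of [12] to networks and to the saturated regime.

**Proposition 3.** *Let $\mathcal W^t=\mathcal W$ satisfy Assumption 3, and suppose $\mathcal Wy=\chi y$ for some $y\in\{-1,1\}^N$. Assume that*

$$\Theta\triangleq\frac{2(1-\beta_1)L\alpha}{(1+\beta_1)(1+\chi)^2}>\sqrt\epsilon .$$

*Then there are costs $f_i^t(x)=\frac L2\|x-y_i\theta^t1_n\|^2$ with $\sum_t\eta_t^2<\infty$ for which $R_T+LC_T$ grows*

*(a) linearly in $T$, if $\Theta\le\sqrt{G+\epsilon}$;*

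*(b) exponentially in $T$, if $\Theta>\sqrt{G+\epsilon}$.*

*For $y=1_N$ we have $C_T=0$, and in case (a) $R_T=Nn(\Theta^2-\epsilon)T/(2L)$.*

*Proof.* Start from $\mathbf x^0=0$. Up to the signs $y_i$, all entries follow the scalar system

$$x^{t+1}=\chi x^t-u^{t+1},\qquad s^{t+1}=\chi s^t+g^{t+1}-g^t,\qquad g^t=L(x^t-\theta^t),$$

where $\chi\in(-1,1]$. Let $\gamma=\alpha/\Theta$ in case (a) and $\gamma=\underline h$ in case (b). Define

$$\pi(z)=(z-\chi)^2(z-\beta_1)+\gamma L(1-\beta_1)z(z-1),$$

so that $\pi(-1)=(1+\chi)^2(1+\beta_1)(\gamma\Theta/\alpha-1)$.

In case (a), take the root $z=-1$ and $\lambda=\sqrt{\Theta^2-\epsilon}$. In case (b) we have $\pi(-1)>0$, so there is a root $z<-1$; take this root and $\lambda=\sqrt{G/(1-\beta_2)}$. Choose $\theta^t$ so that $s^t=\lambda z^t$. For $t\ge1$, this gives $v^t=(1-\beta_2^t)\lambda^2$ in case (a) and $v^t=G$ in case (b).

Write $\simeq$ for equality up to a geometrically decaying sequence. From $m^{t+1}=(1-\beta_1)\lambda(z^{t+1}-\beta_1^{t+1})/(z-\beta_1)$ we get

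$$u^{t+1}\simeq\hat uz^t,\qquad\hat u=\frac{\gamma(1-\beta_1)\lambda z}{z-\beta_1}.$$

Let $\hat x=-\hat u/(z-\chi)\ne0$ and $\delta_t=x^t-\hat xz^t$. Then $\delta_{t+1}\simeq\chi\delta_t$, which implies $\delta_{t+1}-\delta_t\simeq0$. Consequently

$$L(\theta^{t+1}-\theta^t)\simeq\big[L\hat x(z-1)-\lambda(z-\chi)\big]z^t=-\frac{\lambda\pi(z)z^t}{(z-\chi)(z-\beta_1)}=0,$$

and $\sum_t\eta_t^2<\infty$.

If $\chi=1$, then $y=\pm1_N$, $g^t=s^t$ and $\Delta_t=n\lambda^2z^{2t}/(2L)$. If $\chi<1$, then $y\perp1_N$, $\Delta_t=0$, $\delta_t\to0$ and $X_t^2=n(\hat xz^t+\delta_t)^2$. Both claims follow. ∎

On every network, $y=1_N$ shows that a regret term of order $\alpha^2T$ cannot be avoided once $L\alpha\gg\sqrt\epsilon$. Two agents with off-diagonal weight $(1+\sigma)/2$ give $\chi=-\sigma$. Hence, for fixed $\beta_1$ and $\beta_2$, the order $h_\star\asymp(1-\sigma)^2/L$ cannot be improved in either threshold of Theorem 1.

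## Conclusions

We bounded the dynamic regret of GTAdam under the PL inequality, with explicit step-size conditions and with or without saturation. Below the first threshold, the bound determines the order of the worst-case regret as a function of $\alpha$, $\epsilon$, $G$, the horizon and the variation budget.

The lower bounds concern GTAdam, not all distributed methods. We do not claim sharpness for the initial terms, for the dependence on $\beta_1$ and $\beta_2$, or for the coefficient of $\alpha^2T$.

## Appendix

### A. Proof of Lemma 1

Let $S_t=\|\mathbf s^t-\mathbf 1\bar s^t\|_N$. Double stochasticity gives $\bar s^t=\bar g^t$ and $\bar x^{t+1}=\bar x^t-\bar u^{t+1}$. Also,

$$\mathbf x^{t+1}-\mathbf x^t=(W^t-I)(\mathbf x^t-\mathbf 1\bar x^t)-\mathbf u^{t+1},$$

so $\|\mathbf g^{t+1}-\mathbf g^t\|_N\le L(2X_t+U_{t+1})+\eta_t$. Subtracting averages in the updates yields the usual tracking estimates (cf. [2])

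$$X_{t+1}\le\sigma X_t+U_{t+1},\qquad S_{t+1}\le\sigma S_t+L(2X_t+U_{t+1})+\eta_t .$$

They combine into

$$Y_{t+1}\le\frac{1+\sigma}2Y_t+\frac{5L}{1-\sigma}U_{t+1}+\eta_t . \tag{10}$$

Next, $\|\mathbf s^t-\mathbf 1p^t\|_N\le S_t+LX_t\le e_t/2$. Hence

$$\|\mathbf m^{t+1}-\mathbf 1p^t\|_N\le\frac{1+\beta_1}2e_t\le(1-\omega)e_t . \tag{11}$$

By Minkowski's inequality,

$$\begin{aligned}\|\sqrt{\mathbf v^{t+1}}\|_N&\le\big[\beta_2(P_t+e_t)^2+(1-\beta_2)(P_t+e_t/2)^2\big]^{1/2}\\&\le P_t+e_t\sqrt{1-\tfrac34(1-\beta_2)}\le P_t+(1-\omega)e_t .\end{aligned} \tag{12}$$

This proves the first two claims. Since $\|p^{t+1}-p^t\|\le LU_{t+1}+\eta_t$, inequalities (10)–(12) give

$$e_{t+1}\le(1-\omega)e_t+\omega\Lambda U_{t+1}+2\eta_t .$$

Therefore $e_t\le\nu_t+\Lambda\sum_{k=1}^t\omega(1-\omega)^{t-k}U_k$. The weights sum to at most one, so the Cauchy–Schwarz inequality bounds the sum by $\sqrt{Q_t}$. ∎

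### B. Proof of Lemma 2

Drop the superscript $t+1$. For each coordinate $k$, the Cauchy–Schwarz and Jensen inequalities give

$$\frac1N\sum_i\frac{m_{ik}^2}{\sqrt{v_{ik}+\epsilon}}\ge\frac{\bar m_k^2}{\frac1N\sum_i\sqrt{v_{ik}+\epsilon}}\ge\frac{\bar m_k^2}{\sqrt{\bar v_k+\epsilon}} .$$

By Lemma 1, $\bar v_k\le\min\{G,(P_t+e_t)^2\}$ and $\|\bar m\|\ge P_t-e_t$. Multiply by $\alpha$ and sum over $k$. ∎

### C. Proof of Lemma 3

Entrywise $u^2\le\bar h\,um$, so

$$U_t^2\le\bar hD_t\le\frac{\bar h}{1-q}D'_t . \tag{13}$$

Now consider case (i), and fix one entry of one agent. If $v^{t+1}=G$, then $(u^{t+1})^2=\underline h\,u^{t+1}m^{t+1}$. Otherwise

$$v^{t+1}+\epsilon=\beta_2(v^t+\epsilon)+(1-\beta_2)\big((s^t)^2+\epsilon\big).$$

We then apply the inequality $\frac{(a+b)^2}{a'+b'}\le\frac{a^2}{a'}+\frac{b^2}{b'}$, valid for $a',b'>0$. This is the standard way to use the condition $\beta_1^2<\beta_2$ of [16], and it gives

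$$(u^{t+1})^2\le q(u^t)^2+\frac{\alpha^2(1-\beta_1)^2}{1-\beta_2}.$$

Summing over entries of both kinds,

$$U_{t+1}^2\le qU_t^2+\underline hD_{t+1}+\frac{n\alpha^2}{1-\beta_2}.$$

Since $U_0=0$, it follows that

$$U_t^2\le\frac{\underline h}{1-q}D'_t+\frac{B^2\alpha^2}2 . \tag{14}$$

Averaging (13) or (14) over time with the weights $\omega(1-\omega)^{t-k}$ gives the bounds on $Q_t$, the second with additive term $B^2\alpha^2/2$. Adding (13) or (14) at time $t+1$ gives the bounds on $\mathcal Q_t$. ∎

### D. Proof of Lemma 4

Let $r=\sqrt{2\mu(F^t(x)-F^t_\star)}$. We first recall the gradient-flow argument of [9]. Along the flow $\dot z=-\nabla F^t(z)$ started at $x$, and as long as $F^t(z)>F^t_\star$, the quantity $\sqrt{2\mu(F^t(z)-F^t_\star)}$ decreases at rate

$$\frac{\mu\|\nabla F^t(z)\|^2}{\sqrt{2\mu(F^t(z)-F^t_\star)}}\ge\mu\|\dot z\| .$$

The flow therefore has length at most $r/\mu$. Its limit $y$ is stationary, hence a minimizer of $F^t$, and $\|x-y\|\le r/\mu$.

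The function $F^{t+1}-F^t$ is $\xi_t$-Lipschitz, so $2\mu(F^{t+1}(x)-F^{t+1}(y))\le r^2+2\xi_tr$. By Assumption 2, $2\mu(F^{t+1}(y)-F_\star^{t+1})\le\|\nabla F^{t+1}(y)\|^2\le\xi_t^2$. The two right-hand sides add up to $(r+\xi_t)^2$. ∎

### E. Proof of Lemma 5

*Preliminary bounds.* If $\iota=0$, then $h(d_t)\le\bar h\le h_\star$. If $\iota=1$, we are in case (i), and

$$d_t\ge40B^2\Lambda\alpha>\alpha/h_\star>\sqrt\epsilon, \tag{15}$$

so $h(d_t)\le\max\{\underline h,\alpha/d_t\}\le h_\star$. Since $\omega\Lambda\ge10\mu$, in both cases $\mu h(d_t)\le\mu/(16\Lambda)\le\omega$.

Use the first bound of Lemma 3 if $\iota=0$ and the second if $\iota=1$. With Lemma 1, this gives

$$\Lambda\mathcal Q_t\le\tfrac1{16}\mathcal D_t+\iota\Lambda B^2\alpha^2,\qquad e_t\le\frac{d_t}K+\frac14\sqrt{\Lambda D''_t}. \tag{16}$$

From $q(D'_{t+1}-D'_t)=(1-q)(D_{t+1}-D'_{t+1})$, $qD'_t\le D'_{t+1}$ and $1-q\ge3\omega$, we get

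$$A_{t+1}-A_t=3D_{t+1}-\mathcal D_t,\qquad D''_t\le\omega A_t\le\mathcal D_t . \tag{17}$$

*Proof of (5).* By (17), $\Lambda D''_t\le15L\rho_t^2/((1-\sigma)\mu)$. Combining this with $LX_t\le(1-\sigma)e_t/8$, (16) and $K\ge20$ gives

$$\sqrt{\mu L}\,X_t\le\frac{d_t}{160}+\frac{\sqrt{15}}{32}\rho_t\le\frac17\max\{\rho_t,d_t\}.$$

Since $\mu\Delta_t\le\rho_t^2/2$, the first inequality in (5) follows. The second follows from Lemma 4 at $x=\bar x^{t+1}$ and the triangle inequality in $\mathbb R^2$.

*Energy inequality.* By smoothness and the first bound of Lemma 1,

$$F^t(\bar x^{t+1})\le F^t(\bar x^t)-D_{t+1}+e_tU_{t+1}+\tfrac L2U_{t+1}^2 .$$

Using (17), $e_t\le\nu_t+\Lambda\sqrt{Q_t}$, $2\sqrt{Q_t}\,U_{t+1}\le\mathcal Q_t$ and $L\le\Lambda$, we obtain

$$\frac{\hat\rho_t^2-\rho_t^2}{2\mu}\le-\frac13\mathcal D_t+\nu_t\sqrt{\mathcal Q_t}+\Lambda\mathcal Q_t .$$

By Lemma 3, (16) and Young's inequality, the right-hand side is at most $-\frac5{24}\mathcal D_t+Z$. We may take $Z=Z_1$ if $\iota=0$, and $Z=Z_2$ in case (i), where

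$$Z_1=\frac{4\bar h\nu_t^2}{1-q},\qquad Z_2=\frac{4\underline h\nu_t^2}{1-q}+B\alpha(\nu_t+\iota\Lambda B\alpha).$$

In case (i), $4\nu_t^2/(1-q)\le2B^2\nu_t^2\le d_t^2/800$. We check that some admissible $Z$ is always at most $\psi(d_t)/24$.

- In case (ii), $Z_1=\underline hd_t^2/100\le\psi(d_t)/100$.
- In case (i) with $d_t\le\sqrt\epsilon$, we have $\iota=0$ by (15), and $\bar h\le\sqrt2\,h(d_t)$. So $Z_1\le\sqrt2\,\psi(d_t)/800$.
- In case (i) with $d_t>\sqrt\epsilon$, we have $\alpha d_t\le\sqrt2\,\psi(d_t)$. So $Z_2\le\big(\frac1{800}+\frac{\sqrt2}{40}\big)\psi(d_t)\le\psi(d_t)/24$.

Therefore

$$\hat\rho_t^2\le\rho_t^2-\frac{5\mu}{12}\mathcal D_t+\frac\mu{12}\psi(d_t). \tag{18}$$

This proves the second line of (6).

*Descent when $\rho_t\ge d_t$.* We claim that $\mathcal D_t\ge\psi(\rho_t)/2$. Suppose not. Since $h(\rho_t)\le h_\star\le1/(16\Lambda)$, we then have $\Lambda\mathcal D_t<\rho_t^2/32$.

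By (17), $\frac{2\mu}3A_t\le\Lambda\mathcal D_t/15<\rho_t^2/480$. Assumption 2 then gives $P_t\ge\sqrt{2\mu\Delta_t}\ge0.99\rho_t$. By (16), $e_t\le\big(\frac1{20}+\frac1{4\sqrt{32}}\big)\rho_t\le0.1\rho_t$.

Hence $P_t-e_t\ge0.89\rho_t$ and $P_t+e_t\le\frac54(P_t-e_t)$. Lemma 2 and the monotonicity properties of $h$ yield

$$\mathcal D_t\ge D_{t+1}\ge\tfrac45\psi(P_t-e_t)\ge\tfrac45(0.89)^2\psi(\rho_t)\ge\tfrac12\psi(\rho_t),$$

a contradiction. Inserting the claim and $\psi(d_t)\le\psi(\rho_t)$ into (18) proves the first line of (6). ∎

### F. Proof of Corollary 1

Since $\alpha\mu\le\mu h_\star\sqrt\epsilon\le\sqrt\epsilon$, we have $\tau(T,V)\ge1$. If $e_0=0$, then $\Delta_0=0$. As $\tau$ is nondecreasing in its second argument, (3) gives

$$\mathcal R(T,V)\le\frac{cN}\mu\Big(\tau(T,V)^2+\frac{K^2}{\omega^2}\Big)V .$$

Proposition 1 with $\Xi=V$ gives the lower bound, using $\mu$-strongly convex costs. ∎

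### G. Proof of Corollary 2

Smoothness gives $P_t^2\le2L\Delta_t$, and so

$$F^t(x_i^t)-F^t_\star\le\Delta_t+P_t\|x_i^t-\bar x^t\|+\tfrac L2\|x_i^t-\bar x^t\|^2\le2\Delta_t+L\|x_i^t-\bar x^t\|^2 .$$

Summing over $i$ and $t$ gives $\frac1N\sum_iR_{T,i}\le2R_T+LC_T\le2N\mathcal B_T$. The individual bound follows because every $R_{T,i}$ is nonnegative. ∎

### H. Proof of Corollary 3

Here $\xi_t=0$ and $d_t=Ke_0(1-\omega)^t$. Let $r_t=\max\{\rho_t,2d_t\}$. This agrees with the stated $r_0$ because $\rho_0\le e_0$. We claim that

$$r_{t+1}^2\le\Big(1-\frac\mu8h(r_t)\Big)r_t^2 .$$

The bound holds for $(2d_{t+1})^2$ because $\mu h(r_t)\le\omega$. If $\rho_t\ge d_t$, it holds for $\rho_{t+1}^2$ by (6) and $h(\rho_t)\ge h(r_t)$. If $\rho_t<d_t$, then $\rho_{t+1}^2\le2d_t^2\le r_t^2/2$. This proves the claim.

Since $h(r)\ge\alpha/(\sqrt\epsilon+r)$, we obtain

$$r_{t+1}\le\Big(1-\frac{\alpha\mu}{16(\sqrt\epsilon+r_t)}\Big)r_t .$$

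If $e_0=0$, then $r_t\equiv0$. Otherwise $r_t>0$, and $r_t+\sqrt\epsilon\ln r_t$ decreases by at least $\alpha\mu/16$ at each step. Thus $r_t\le r_0\exp\big((r_0-\alpha\mu t/16)/\sqrt\epsilon\big)$. The result follows from $\mu\mathcal E_t\le r_t^2$. ∎
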